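# Additive Compositionality under Exact Zipf Laws: A Short Proof, and Counterexamples under Weaker Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian, Okazaki and Inui bounded the distance between the logarithmic context vector of a bigram and the average of its two word vectors. Their derivation linearizes a logarithm. We prove their bound in a few lines, without that step, when their generalized Zipf's law holds exactly for all five context distributions in the argument. The proof also shows that this hypothesis is degenerate, because it forces the distance to be zero. The bound is false if the law is dropped for the two words, or for their occurrences outside the bigram. We prove corrected bounds for these two cases, the first under the original correlation condition. We also give a counterexample to the asymptotic theorem in the authors' later journal article.

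## 1. Introduction

Averaging word vectors is a standard way to represent a short phrase [6]. Several explanations of its success start from assumptions on paraphrases or on pointwise mutual information [1], [4], [5]. Tian, Okazaki and Inui [7] gave an earlier explanation, based on the fact that neighboring words share most of their contexts.

Let $C$ be a lexicon of context words. The vector $\mathbf w_t$ of a target $t$ has entries $\ln\mathrm{freq}(c,t)-\alpha(c)-\beta(t)$ for $c\in C$, where $\beta(t)$ makes the entries sum to zero. For two words $t_1,t_2$, let $\tau_i<1$ be the proportion of occurrences of $t_i$ that are not next to the other word. The main result of [7] is

$$\Big\|\mathbf w_{t_1t_2}-\tfrac12(\mathbf w_{t_1}+\mathbf w_{t_2})\Big\|\le\sqrt{\frac{|C|}{2}\,(\tau_1^2+\tau_2^2+\tau_1\tau_2)}.\tag{1}$$

Five context distributions are involved. They belong to the bigram, the two words, and the two *residuals* $t_1\backslash t_2$ and $t_2\backslash t_1$, which are the occurrences of each word away from the other. In [7], a generalized Zipf's law is postulated for words and bigrams. It is also applied to the residuals, whose vectors are given the same second moment as the others.

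We know of two arguments for (1). The one in [7] replaces the logarithm of a mixture by the mixture of the logarithms, with no estimate of the error. The journal article [8] gives a much longer, asymptotic argument through uniform integrability and a law of large numbers. Our findings are as follows.

**(A)** If all five distributions obey the law exactly, then (1) follows from one application of the concavity of the logarithm. No linearization, correlation assumption or limit is needed. In this case the left side of (1) is zero (Section 2.2).

**(B)** Suppose that only the bigram and the residuals obey the law, in its continuous form. Then (1) can fail for small $\tau_i$. Under the correlation condition of [7], it holds with an explicit remainder. It holds with no remainder if these three distributions are independent and $\tau_1,\tau_2\ge6/7$ (Section 3.1).

**(C)** If only the bigram and the words obey the law, then (1) can again fail. The error divided by $\sqrt{|C|}$ is then $O(\sqrt{\tau_1}+\sqrt{\tau_2})$ for small $\tau_i$ (Section 3.2).

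**(D)** Theorem 1 of [8] is false in the probabilistic model given by its stated assumptions (Section 3.3).

Thus we prove (1) for all $\tau_1,\tau_2$ only under the exact, degenerate reading of the Zipf hypothesis. The counterexamples show that no such proof exists under the weaker readings in (B)–(D).

## 2. Additive Compositionality

The model and the reduction to a variance in Section 2.1 are taken from [7].

### 2.1 Generalized Zipf's Law

Put $n=|C|$ and $H_n=\sum_{r\le n}1/r$. Choose $c\in C$ uniformly at random, and let $X_t=nH_n\Pr(c|t)$. We say that $X_t$ *is Zipf* in one of two senses.

- **Finite form.** The context word of rank $r$ has probability $1/(rH_n)$. That is, $X_t$ is distributed as $n/R$, with $R$ uniform on $\{1,\dots,n\}$.
- **Continuous form.** $\Pr(X_t>x)=1/x$ for $x\ge1$. This is the limit of the finite form. It makes $\ln X_t$ exponential with rate 1, which is the idealization used for the moment calculations in [7].

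One form is fixed within each statement. In both forms $X_t\ge1$, $E[\ln X_t]\le1$ and $E[\ln^2X_t]<\infty$. For the finite form, this follows from $n/\lceil nU\rceil\le1/U$ with $U$ uniform on $(0,1)$.

Write $X_0$ for the variable of the bigram, $X_1,X_2$ for those of the residuals, and $Y_1,Y_2$ for those of the words. The context model of [7] is

$$Y_i=\tau_iX_i+(1-\tau_i)X_0\qquad(i=1,2),\tag{2}$$

and we assume it throughout. Let $D_i=\ln(Y_i/X_0)$. On the left of (1), the shift $\alpha$ cancels and $\beta$ subtracts the mean. So (1) says that $\mathcal E\le B$, where

$$\mathcal E^2:=\tfrac14\mathrm{Var}(D_1+D_2),\qquad B^2:=\tfrac12(\tau_1^2+\tau_2^2+\tau_1\tau_2).$$

In the continuous form, $\mathcal E\le B$ is the meaning of (1). The derivation in [7] also uses a correlation condition:

**(P)** $X_1$ and $X_2$ are independent, and $\mathrm{Cov}(\ln X_0,\ln X_i)\ge0$ for $i=1,2$.

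### 2.2 Main Result

**Theorem 1.** *If $X_0,X_1,X_2,Y_1,Y_2$ are Zipf, in either form, then $\mathcal E=0$. In particular, (1) holds.*

*Proof.* By (2) and the concavity of the logarithm,

$$J_i:=\ln Y_i-\tau_i\ln X_i-(1-\tau_i)\ln X_0\ \ge\ 0.\tag{3}$$

The three logarithms have the same finite mean, so $E[J_i]=0$. Hence $J_i=0$ almost surely. By strict concavity, either $\tau_i=0$ or $X_i=X_0$ almost surely. In both cases $Y_i=X_0$, so $D_1=D_2=0$. ∎

**(A)** The linearization in [7] is the assertion that $J_i\approx0$. It is justified there by the smallness of the probabilities. But $J_i$ depends only on $\tau_i$ and the ratio $X_i/X_0$, so smallness has no effect on it. Under the exact law $J_i$ does vanish, but only because the distributions coincide. In particular, if $\tau_1,\tau_2>0$ and $n\ge2$, the exact law for all five is incompatible with the independence in (P).

The proof is the standard equality case of Jensen's inequality. Chen, Embrechts and Wang [2, Proposition 2] prove a related rigidity statement for variables of finite mean. They also show that a nontrivial weighted average of independent continuous Zipf variables is stochastically strictly larger than each of them [2, Theorem 1].

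*Remark.* Allowing each target its own scale in the continuous form does not affect Theorem 1. After rescaling, (2) becomes $Y=aX+bX_0$ with all three variables Zipf, $a\ge0$ and $b>0$. The function $\min(\cdot,M)$ is subadditive, and $E[\min(kX,M)]\sim k\ln M$ as $M\to\infty$, so $a+b\ge1$. Taking the mean of the concavity inequality gives $\ln(a+b)\le0$. Hence $a+b=1$, and the same proof applies.

## 3. Relaxing Zipf's Law

### 3.1 The Law for the Bigram and the Residuals

**(B)** The second moments computed in [7] involve only $X_0,X_1,X_2$. It is therefore natural to impose the law on these three alone.

**Theorem 2.** *Let $X_0,X_1,X_2$ be Zipf in the continuous form.*

*(a) If (P) holds, then*

$$\mathcal E\le B+\frac{\pi}{\sqrt6}\Big(\sqrt{\tau_1(1-\tau_1)}+\sqrt{\tau_2(1-\tau_2)}\Big).$$

*(b) If $X_0,X_1,X_2$ are independent and $\tau_1,\tau_2\ge6/7$, then $\mathcal E\le B$.*

*(c) Let $\tau_1=\tau_2=\tau\in(0,1/12)$, and let $X_1,X_2$ be independent. Let $X_0$ be either independent of $(X_1,X_2)$, or equal to one of $X_1,X_2$ chosen by an independent fair coin. Then (P) holds, but*

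$$\mathcal E^2\ge\tau/8>B^2.$$

*Moreover, $1-\tau\le y\Pr(Y_i>y)\le1+2\sqrt\tau$ for all $y\ge1$.*

By (c), the bound can fail by an unbounded factor even when the words obey the law up to a factor arbitrarily close to 1. It also shows that the order $\sqrt\tau$ in (a) is correct as $\tau_1=\tau_2=\tau\to0$.

*Proof of (a).* Put $L_i=\ln(X_i/X_0)$ and $\Lambda=\tau_1L_1+\tau_2L_2$. By (3),

$$D_1+D_2=\Lambda+J_1+J_2.\tag{4}$$

Each $\ln X_j$ has variance 1. As in [7], condition (P) therefore gives

$$\mathrm{Var}\,\Lambda\le\tau_1^2+\tau_2^2+(\tau_1+\tau_2)^2=4B^2.\tag{5}$$

It remains to bound $J_i$. Write $\tau=\tau_i$, $\kappa=\tau(1-\tau)$ and $r=X_i/X_0$. The arithmetic–geometric mean inequality gives $r^{-\tau}\le1-\tau+\tau/r$. Since $X_0,X_i\ge1$,

$$e^{J_i}=(1-\tau+\tau r)\,r^{-\tau}\le1+\kappa\,(r+1/r-2)\le1+\kappa\max(X_0,X_i).$$

A union bound gives $\Pr(J_i>s)\le2\kappa/(e^s-1)$ for $s>0$. Hence

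$$E[J_i^2]\le4\kappa\int_0^\infty\frac{s\,ds}{e^s-1}=\frac{2\pi^2}{3}\kappa.$$

Now apply the triangle inequality for standard deviations to (4), and divide by 2. ∎

The bound on $e^{J_i}$ is the classical comparison of the arithmetic, geometric and harmonic means. See [3] for related reverse Young inequalities. Parts (b) and (c) are proven in Appendix A.

### 3.2 The Law for the Bigram and the Words

**(C)** The experiments in [7] test the law on words and bigrams only. This hypothesis alone gives a bound that improves as the collocation becomes stronger.

**Theorem 3.** *(a) If $X_0,Y_1,Y_2$ are Zipf, in either form, then*

$$\mathcal E\le\sqrt{\tfrac12\ln\tfrac1{1-\tau_1}}+\sqrt{\tfrac12\ln\tfrac1{1-\tau_2}}.$$

*(b) There are finite examples with $X_0,Y_1,Y_2$ Zipf, $\tau_2=0$ and $\mathrm{Cov}(\ln X_0,\ln X_1)>0$, in which $\mathcal E/B$ is arbitrarily large.*

*Proof of (a).* Let $a=-\ln(1-\tau_i)$. By (2), $0\le\ln X_0\le\ln Y_i+a$. Since $(x-y)^2\le x^2-y^2$ for $0\le y\le x$,

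$$(D_i+a)^2\le(\ln Y_i+a)^2-\ln^2X_0.$$

Take expectations, using that $Y_i$ and $X_0$ have the same distribution. This gives $E[D_i^2]\le2a\,E[\ln Y_i]\le2a$. The triangle inequality finishes the proof. ∎

Part (b) is proven in Appendix B.

### 3.3 The Asymptotic Version

**(D)** In [8], the bigram is random. The $k$-th context word has overall probability $p_k\sim1/(k\ln n)$. Its probabilities in the contexts of the bigram and the residuals are $p_kX_{j,k}$, for $j=0,1,2$. The word probabilities are given by the mixture (2).

For logarithmic vectors, a probability $p$ gives the entry $\ln(p+1/n)$. The vectors are shifted so that each sums to zero and the bigram vectors have centroid zero. They are then multiplied by a constant $c_n$ that makes the mean norm of a bigram vector equal to 1. We read averages over bigrams as expectations. The assumptions are these:

1. For each $j$, the variables $X_{j,k}$ are independent across $k$.
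2. Each has the same law, with tail $\xi/x$ beyond some threshold and $E[\ln^2X_{j,k}]<\infty$.
3. $X_{1,k}$ and $X_{2,k}$ are independent, and the residual entries are positively correlated with the bigram entry.

These assumptions place no constraint on $\sum_kp_kX_{j,k}$, and we impose none. Theorem 1 of [8] asserts that, as $n\to\infty$, the error $\mathcal B_n=\|\mathbf w_{t_1t_2}-\frac12(\mathbf w_{t_1}+\mathbf w_{t_2})\|$ is at most $B$ in probability.

**Theorem 4.** *For each $\tau_1=\tau_2=\tau\in(0,1)$, this model has an instance in which $\Pr(\mathcal B_n^2\ge\tau/864)\to1$. For $\tau<1/1296$, this contradicts the asserted bound.*

The proof is in Appendix C. One faulty step in [8] is its Lemma 1 (arXiv numbering). For the logarithm and continuous Zipf $X$, the normalized square considered there is

$$\frac{1+u}{u}\,\ln^2\frac{1+uX}{1+u}\le u(X-1)^2,\qquad u=np_k.$$

It tends to zero pointwise as $u\to0$. Part (c) of that lemma claims uniform integrability, which would make its mean tend to zero. Part (d) requires the mean to stay away from zero.

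## 4. Discussion

The qualitative conclusion of [7] survives: under the hypotheses of Theorem 2(a) or Theorem 3(a), the error tends to zero with $\tau_1$ and $\tau_2$. The linear rate does not. Under a power law of index 1, a residual of weight $\tau$ dominates the mixture on a proportion of order $\tau$ of the context words. This contributes order $\tau$ to the squared error, whereas (1) allows only order $\tau^2$.

For independent continuous Zipf components with $\tau_1=\tau_2=\tau$, we have shown that (1) is false for $0<\tau<1/12$ and true for $\tau\ge6/7$. We have not determined what happens in between.

## Appendices

### A. Proof of Theorem 2(b) and (c)

Let $A$ be exponential with rate 1, and write $x^\pm=\max(\pm x,0)$. We use a standard consequence of memorylessness. If $A_0,A_1$ are independent copies of $A$, then $A_1-A_0$ is distributed as $\pm A$ with a fair independent sign, and it is independent of $\min(A_0,A_1)$.

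#### A.1 Part (b)

Put $A_j=\ln X_j$. By (4) and (5),

$$4\mathcal E^2\le4B^2+2\sum_{i=1,2}\big(\mathrm{Cov}(\Lambda,J_i)+E[J_i^2]\big).$$

We show that the term $i=1$ is negative. The other term is symmetric. By independence and $E[L_1]=0$, this term equals

$$E[D_1J_1]-\tau_2\,\mathrm{Cov}(A_0,J_1).\tag{6}$$

Let $\epsilon=1-\tau_1\in(0,1/7]$. We have $J_1=j(L_1)$, where $j(x)=\ln(\epsilon+\tau_1e^x)-\tau_1x$ is convex and nonnegative, with $j(0)=0$. Put $F=j(-A)$ and $G=j(A)$.

Since $j(x)=\epsilon x+\ln(1-\epsilon+\epsilon e^{-x})\le\epsilon(x-1+e^{-x})$,

$$E[G]\le\tfrac12\epsilon,\qquad E[AG]\le\tfrac54\epsilon.$$

Since $F=\ln(\tau_1+\epsilon e^A)-\epsilon A$, integration by parts gives

$$E[F]=\int_1^\infty\frac{\epsilon\,dx}{x(\tau_1+\epsilon x)}-\epsilon=\epsilon\Big(\frac{\ln(1/\epsilon)}{1-\epsilon}-1\Big)\ge\epsilon\big(\tfrac76\ln7-1\big)\ge\tfrac54\epsilon.$$

Here we used that $\ln(1/\epsilon)/(1-\epsilon)$ is decreasing. For $f(x)=j(-x)$, convexity gives $xf'(x)\ge f(x)$. Another integration by parts then gives $E[AF]=E[f(A)+Af'(A)]\ge2E[F]$.

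Now $D_1\le L_1^+$ and $J_1\ge0$, so

$$E[D_1J_1]\le\tfrac12E[AG]\le\tfrac58\epsilon.$$

Also $A_0=L_1^-+\min(A_0,A_1)$, and the minimum is independent of $L_1$. So

$$\mathrm{Cov}(A_0,J_1)=\tfrac12E[AF]-\tfrac14\big(E[F]+E[G]\big)\ge\tfrac34E[F]-\tfrac14E[G]\ge\tfrac{13}{16}\epsilon.$$

As $\frac67\cdot\frac{13}{16}>\frac58$, the quantity (6) is negative. ∎

#### A.2 Part (c)

The covariances in (P) are $0$ in the independent case and $1/2$ in the coin case. Let $L$ be distributed as $\pm A$, and put $D=\ln(1-\tau+\tau e^L)$.

In the independent case, $D_1$ and $D_2$ are distributed as $D$. They are independent and identically distributed given $X_0$, so their covariance is nonnegative. In the coin case, one of them is zero and their sum is distributed as $D$. In both cases $\mathcal E^2\ge\frac14\mathrm{Var}\,D$.

We have $\Pr(D\le0)=\frac12$ and $D\ge L+\ln\tau$. With $D'$ an independent copy of $D$,

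$$\mathrm{Var}\,D=E\big[(D-D')^2;\,D>D'\big]\ge\tfrac12E[(D^+)^2]\ge\tfrac12\int_{-\ln\tau}^\infty(x+\ln\tau)^2\,\frac{e^{-x}}2\,dx=\frac\tau2.$$

So $\mathcal E^2\ge\tau/8$, which exceeds $B^2=\frac32\tau^2$ for $\tau<1/12$.

The lower tail bound follows from $Y_i\ge(1-\tau)X_0$. For the upper one, $Y_i>y$ implies $(1-\tau)X_0>(1-\sqrt\tau)y$ or $\tau X_i>\sqrt\tau\,y$. These events have probabilities at most $(1+\sqrt\tau)/y$ and $\sqrt\tau/y$. ∎

### B. Proof of Theorem 3(b)

Let $n=2m$ with $m\ge3$, and take $\tau_1=2/m$ and $\tau_2=0$. Then $Y_2=X_0$ and the second residual is absent. Label the context words by their ranks $r$ for the bigram, so that $X_0=n/r$.

Obtain the ranking for $t_1$ by moving the last word up to rank $m$, which pushes the words $m,\dots,n-1$ down one place. Let $Y_1$ be the Zipf variable of this ranking. Solving (2) gives

$$\frac{X_1}{X_0}=\begin{cases}1&(r<m),\\ 1-\frac{m}{2(r+1)}\in(\frac12,1)&(m\le r<n),\\ 1+\frac m2&(r=n).\end{cases}$$

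Thus $X_1$ is positive. By (2) it has the same mean as $X_0$, so it defines a context distribution.

As $m\to\infty$, we have $E[\ln^2(X_1/X_0)]\le(\ln2)^2+o(1)$, while $\mathrm{Var}(\ln X_0)\to1$. By Cauchy–Schwarz, $\mathrm{Cov}(\ln X_0,\ln X_1)>0$ for large $m$.

Finally, $E[D_1]=0$, and $D_1=\ln2$ at the moved word. Hence $\mathcal E^2\ge(\ln2)^2/(8m)$, whereas $B^2=2/m^2$. ∎

### C. Proof of Theorem 4

Take $p_k=1/(kH_n)$. Let the triples $(X_{0,k},X_{1,k},X_{2,k})$ be independent copies of the coin example in Theorem 2(c). The three assumptions hold, with $\xi=1$ and correlation $1/2$.

Put $N=n/H_n$, $u_k=np_k=N/k$ and $\Sigma=\sum_{N\le k\le n}u_k$. Then $\Sigma\sim N\ln H_n$, so $\Sigma/N\to\infty$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the vectors with sum zero.

*The scale.* Before scaling, the bigram vector is $\Pi(Z-E[Z])$, where $Z_k=\ln(1+u_kX_{0,k})$. Since $Z_k$ is a 1-Lipschitz function of $\ln X_{0,k}$, its variance is at most 1. Since $\Pr(Z_k>s)\le u_k/(e^s-1)$, also $E[Z_k^2]\le\pi^2u_k/3$. Use the first bound for $k<N$ and the second for $k\ge N$. For large $n$,

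$$c_n^{-2}\le\sum_k\mathrm{Var}\,Z_k\le N+\frac{\pi^2}3\Sigma\le4\Sigma.$$

*The error.* At each $k$, one of the two words has the same probability as the bigram. Hence $\mathcal B_n=\frac12c_n\|\Pi\Delta\|$, where the $\Delta_k$ are independent and

$$\Delta_k=\ln\frac{1+u_k\big((1-\tau)X+\tau X'\big)}{1+u_kX}.$$

Here $X=X_{0,k}$, and $X'$ is the residual variable not chosen by the coin. They are independent and Zipf.

We have $\Pr(\Delta_k\le0)=\frac12$. For $k\ge N$, the events $X\le2$ and $\tau u_kX'\ge3e$ together imply $\Delta_k\ge1$. So $\Pr(\Delta_k\ge1)\ge\tau u_k/(6e)$ for these $k$.

A sum of independent indicators has variance at most its mean, and $6e<18$. By Chebyshev's inequality, with probability tending to 1 at least $n/3$ indices have $\Delta_k\le0$, and at least $\tau\Sigma/18$ have $\Delta_k\ge1$. On this event,

$$\|\Pi\Delta\|^2=\frac1n\sum_{k<l}(\Delta_k-\Delta_l)^2\ge\frac{\tau\Sigma}{54}.$$

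Therefore $\mathcal B_n^2\ge\tau/864$, which exceeds $B^2=\frac32\tau^2$ for $\tau<1/1296$. ∎

## References

[1] Allen, C. and Hospedales, T.: Analogies Explained: Towards Understanding Word Embeddings, *Proceedings of ICML* (2019).

[2] Chen, Y., Embrechts, P. and Wang, R.: An Unexpected Stochastic Dominance: Pareto Distributions, Dependence, and Diversification, *Operations Research* (2024). arXiv:2208.08471.

[3] Furuichi, S. and Minculete, N.: Alternative Reverse Inequalities for Young's Inequality, arXiv:1103.1937 (2011).

[4] Gittens, A., Achlioptas, D. and Mahoney, M. W.: Skip-Gram − Zipf + Uniform = Vector Additivity, *Proceedings of ACL* (2017).

[5] Naito, M., Yokoi, S., Kim, G. and Shimodaira, H.: Revisiting Additive Compositionality: AND, OR and NOT Operations with Word Embeddings, arXiv:2105.08585 (2021).

[6] Mitchell, J. and Lapata, M.: Composition in Distributional Models of Semantics, *Cognitive Science*, Vol. 34, No. 8 (2010).

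[7] Tian, R., Okazaki, N. and Inui, K.: 対数的共起ベクトルの加法構成性 (Additive Compositionality of Logarithmic Co-occurrence Vectors), *IPSJ SIG Technical Report*, Vol. 2015-NL-221, No. 14 (2015).

[8] Tian, R., Okazaki, N. and Inui, K.: The Mechanism of Additive Composition, *Machine Learning*, Vol. 106 (2017). arXiv:1511.08407.
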